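# A short proof of the asymptotic expansion for interior penalty solutions of semilinear elliptic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the distributed control of a monotone semilinear Dirichlet problem, with a quadratic cost and nonnegative controls, and its approximation by interior penalties. Bonnans and Silva proved that, near a solution satisfying strict complementarity and a second order sufficient condition, the penalized problem is uniquely solvable for small values of the parameter, and that its state and adjoint state have a first order expansion. We give a shorter, self-contained proof for the same data and barrier functions, correcting a sign and a scaling in the statement. The main observation is that a minimizer over a ball lies pointwise between the center of the ball and the control given by the penalized projection formula. This yields the error estimate directly, with no prior convergence proof, no pointwise bounds on the penalized controls and no restoration theorem.

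**Key-words:** Optimal control of PDE, interior penalty, central path, control constraints, asymptotic expansion.

## 1 Introduction

Interior point methods handle a pointwise constraint in optimal control by adding to the cost a barrier term with a small weight $\varepsilon>0$. The penalized solutions form the *central path*, and the accuracy of the method depends on how this path behaves as $\varepsilon\downarrow0$. Its existence and convergence in function spaces are studied in [10, 11], and its sensitivity to parameters in [8]. For a recent treatment of nonsmooth and state constrained problems, see [2].

An expansion of the central path for general barriers was obtained by Alvarez, Bolte, Bonnans and Silva [1] for linear-quadratic problems governed by ODEs. Bonnans and Silva [4, Theorem 20] extended it to semilinear elliptic equations with a $C^2$, nondecreasing and Lipschitz nonlinearity, and with controls in $L^s$, where $2\le s<\infty$ and $s>n/2$. Assuming strict complementarity and a second order sufficient condition, they show that the localized penalized problem has a unique solution, and that the leading term of the error solves a linear-quadratic problem. A journal version appeared as [5]. We have not consulted it, and all comparisons refer to the report [4], which contains the only proof known to us.

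That proof has three stages.

1. An $L^1$ estimate for the state equation gives upper and lower pointwise bounds on the penalized controls. These are used to prove strong convergence in $L^s$ and to differentiate the barrier term.
2. The second order theory of [3], based on polyhedricity and Legendre forms, shows that the reference solution is isolated.
3. The restoration theorem of [1] is applied to the optimality system.

Here we prove the same theorem without these tools. Let $u_0$ be the reference solution, and let $T_\varepsilon(u)$ be the control that the penalized projection formula assigns to the adjoint state of $u$. If $u$ minimizes the penalized cost over a ball centered at $u_0$, then comparing $u$ with the pointwise median of $u_0$, $u$ and $T_\varepsilon(u)$ shows that
$$u(x)\ \text{ lies between }\ u_0(x)\ \text{ and }\ T_\varepsilon(u)(x)\quad\text{for a.a. }x.$$
This holds whether or not the ball constraint is active. After linearization, the second order condition turns it into an error estimate. The estimate shows that the ball constraint is inactive, and it gives uniqueness and the expansion as well.

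Several ingredients are not new. The scalar maps $\pi_\varepsilon$ and their properties come from [1], and their linearization by dominated convergence is [4, Lemma 16]; we reprove what we need. The fixed point equation for the control is customary in semismooth Newton methods, see [9]. The compactness argument of Lemma 6 is the classical one for second order conditions, see [3]. Truncations at constant levels are used in [4, Propositions 8 and 11]. Our contribution is the comparison with the median, together with the observation that Lemma 6 needs only the resulting pointwise inequality in place of an equation.

Section 2 introduces the problems and proves the pointwise comparison. Section 3 contains the expansion and the error bounds, and Section 4 lists the rates for the usual barriers.

## 2 Problem statement and preliminary results

Let $\Omega\subset\mathbb R^n$ be bounded and open with $C^2$ boundary, and fix $s\in[2,\infty)$ with $s>n/2$. We write $\|\cdot\|_r$ and $\|\cdot\|_{2,r}$ for the norms of $L^r=L^r(\Omega)$ and $W^{2,r}(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2$. Set $\mathcal Y^r:=W^{2,r}(\Omega)\cap W^{1,r}_0(\Omega)$. Besides textbook functional analysis [6], we use two facts from [7, Theorems 7.26 and 9.15, Lemma 9.17].

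**(E1)** The embedding $\mathcal Y^s\subset C(\bar\Omega)$ is compact.

**(E2)** If $0\le a\in L^\infty$ and $2\le r<\infty$, then $-\Delta+a:\mathcal Y^r\to L^r$ is an isomorphism.

By Green's formula, the inverse in (E2) is symmetric for $\langle\cdot,\cdot\rangle$.

Let $f\in L^s$, $\bar y\in L^\infty$ and $N>0$. Let $\phi\in C^2(\mathbb R)$ be nondecreasing and Lipschitz. Changing $f$ by a constant, we may assume $\phi(0)=0$. The state $y_u$ and the adjoint state $p_u$ of a control $u\in L^s$ are the solutions in $\mathcal Y^s$ of
$$-\Delta y_u+\phi(y_u)=f+u,\qquad -\Delta p_u+\phi'(y_u)p_u=y_u-\bar y. \tag{1}$$
We set
$$G(u):=\tfrac12\|y_u-\bar y\|_2^2,\qquad S_u:=(-\Delta+\phi'(y_u))^{-1},\qquad \kappa_u:=1-\phi''(y_u)p_u .$$
The following properties are standard.

**Proposition 1.** *The maps $u\mapsto y_u$ and $u\mapsto p_u$ are well defined and $C^1$ from $L^s$ to $\mathcal Y^s$, with derivatives $v\mapsto S_uv$ and $v\mapsto S_u(\kappa_uS_uv)$. The function $G$ is weakly sequentially continuous and differentiable on $L^s$, with $DG(u)v=\langle p_u,v\rangle$.*

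*Proof.* The state equation is the Euler equation of a strictly convex coercive functional on $H^1_0(\Omega)$, so it has a unique weak solution $y$. Write $\phi(y)=ay$ with $0\le a\in L^\infty$. Then $y$ is the unique weak solution of $(-\Delta+a)y=f+u$, and so $y\in\mathcal Y^s$ by (E2).

Thus $y\mapsto-\Delta y+\phi(y)$ is a bijection from $\mathcal Y^s$ onto $L^s$. It is $C^1$ by (E1) and has an invertible derivative by (E2), so its inverse is $C^1$. Since $\phi'$ is $C^1$, the map $u\mapsto p_u=S_u(y_u-\bar y)$ is $C^1$ too. Differentiating (1) gives the stated derivatives, and $DG(u)v=\langle y_u-\bar y,S_uv\rangle=\langle p_u,v\rangle$.

Finally, the monotonicity of $\phi$ gives $\|\nabla(y_u-y_{u'})\|_2\le\|u-u'\|_{H^{-1}}$. Since $L^s$ embeds compactly in $H^{-1}(\Omega)$, the weak continuity follows. □

Let $\mathcal U^s_+$ be the set of nonnegative functions in $L^s$. The control problem is
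$$\text{Min }\ J_0(u):=G(u)+\tfrac N2\|u\|_2^2\quad\text{subject to }u\in\mathcal U^s_+. \tag{$\mathcal{CP}_0$}$$
From now on, $u_0$ is a local solution of $(\mathcal{CP}_0)$ for the $L^s$ norm, with state $y_0$ and adjoint state $p_0$.

A *barrier* is a convex function $\ell\in C^2(0,\infty)$ such that
$$\lim_{t\downarrow0}\ell'(t)=-\infty,\qquad \lim_{t\downarrow0}\frac{\ell''(t)}{\ell'(t)}=-\infty. \tag{2}$$
We put $\ell(0):=\lim_{t\downarrow 0}\ell(t)\in(-\infty,+\infty]$. For $b>0$ and $\varepsilon\ge0$, the localized penalized problem is
$$\text{Min }\ J_\varepsilon(u):=J_0(u)+\varepsilon\int_\Omega\ell(u)\,dx\quad\text{subject to }u\in\mathcal U^s_+,\ \ \|u-u_0\|_s\le b. \tag{$\mathcal{CP}^b_\varepsilon$}$$
Terms containing $\varepsilon\ell$ are omitted when $\varepsilon=0$.

**Lemma 2.** *Problem $(\mathcal{CP}^b_\varepsilon)$ has a solution, and its value is finite.*

*Proof.* The feasible set is weakly compact. For large $k$ it contains $\min\{k,\max\{u_0,1/k\}\}$, whose cost is finite. The function $\frac N2t^2+\varepsilon\ell(t)$ is convex, lower semicontinuous and bounded below on $[0,\infty)$. By Fatou's lemma, the convex functional $J_\varepsilon-G$ is lower semicontinuous on $\mathcal U_+^s$, hence weakly so. Since $G$ is weakly sequentially continuous, the minimum is attained. □

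For $\varepsilon\ge0$ and $z\in\mathbb R$, define
$$\pi_\varepsilon(z):=\operatorname*{argmin}_{t\ge0}\ \Big\{\tfrac N2(t-z)^2+\varepsilon\ell(t)\Big\}. \tag{3}$$
Thus $\pi_0(z)=\max\{z,0\}$, and we set $\pi_0':=\mathbf 1_{(0,\infty)}$. For $\varepsilon>0$, the map $g_\varepsilon(t):=t+\varepsilon\ell'(t)/N$ is a $C^1$ bijection from $(0,\infty)$ onto $\mathbb R$ with $g_\varepsilon'\ge1$, and $\pi_\varepsilon=g_\varepsilon^{-1}$. In particular, $0\le\pi'_\varepsilon\le1$ for all $\varepsilon\ge0$.

**Lemma 3.** *As $(\varepsilon,z)\to(0,\bar z)$ we have $\pi_\varepsilon(z)\to\pi_0(\bar z)$ and, if $\bar z\ne0$, also $\pi'_\varepsilon(z)\to\pi'_0(\bar z)$. In particular, $\pi_\varepsilon\to\pi_0$ uniformly on compact sets.*

*Proof.* We may assume $\varepsilon>0$. Put $\tau:=\pi_\varepsilon(z)>0$. For fixed $t>0$ we have $g_\varepsilon(t)-z\to t-\bar z$. So eventually $\tau<t$ if $t>\bar z$, and $\tau>t$ if $t<\bar z$. Hence $\tau\to\pi_0(\bar z)$.

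Next, $1/\pi_\varepsilon'(z)=1+\varepsilon\ell''(\tau)/N$. If $\bar z>0$, this tends to $1$. If $\bar z<0$, then $\tau\to0$, and (2) gives
$$\varepsilon\ell''(\tau)/N=(z-\tau)\,\ell''(\tau)/\ell'(\tau)\to+\infty .\qquad\square$$

For a function $q$ on $\Omega$, let $\Pi_\varepsilon(q):=\pi_\varepsilon\circ q$. Define
$$q_u:=-p_u/N,\qquad q_0:=-p_0/N,\qquad T_\varepsilon(u):=\Pi_\varepsilon(q_u).$$
The function $T_\varepsilon(u)$ is continuous and nonnegative on $\bar\Omega$, and it is positive if $\varepsilon>0$.

We say that $v$ *lies between* $v_1$ and $v_2$ if $\min\{v_1,v_2\}\le v\le\max\{v_1,v_2\}$ a.e. in $\Omega$. The next result is the key step.

**Proposition 4.** *Let $b>0$ and $\varepsilon\ge0$, and let $u$ solve $(\mathcal{CP}^b_\varepsilon)$. Then:*

(i) *$u$ lies between $u_0$ and $T_\varepsilon(u)$.*

(ii) *If $\|u-u_0\|_s<b$, then $u=T_\varepsilon(u)$.*

*Proof.* Put $w:=T_\varepsilon(u)$ and $h(x,t):=p_u(x)t+\frac N2t^2+\varepsilon\ell(t)$. The function $h$ is bounded below, and $h(\cdot,u)$ is integrable by Lemma 2. By (3), the strictly convex function $h(x,\cdot)$ is minimal at $w(x)$.

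Let $m\in L^s$ lie between $u$ and $w$. Then $h(\cdot,m)\le h(\cdot,u)$, with strict inequality a.e. on $\{m\ne u\}$. Suppose also that $u+t(m-u)$ is feasible for small $t>0$. Using the differentiability of $G$ and the convexity of $J_\varepsilon-G$, we get
$$0\le J_\varepsilon(u+t(m-u))-J_\varepsilon(u)\le t\int_\Omega\big[h(x,m(x))-h(x,u(x))\big]\,dx+o(t).$$
The integral is therefore nonnegative, which forces $m=u$.

For (i), let $m$ be the pointwise median of $u_0$, $u$ and $w$. It lies between any two of these functions. In particular $m\geq0$ and $|m-u_0|\le|u-u_0|$, so the segment from $u$ to $m$ is feasible. Hence $u=m$, which lies between $u_0$ and $w$. For (ii), take $m=w$. □

Applying (ii) with $\varepsilon=0$, $u=u_0$ and $b$ small, we recover the projection formula
$$u_0=\Pi_0(q_0). \tag{4}$$

## 3 Main results

Following [4], define $F:\mathcal Y^s\times\mathcal Y^s\times[0,\infty)\to L^s\times L^s$ by
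$$F(y,p,\varepsilon):=\begin{pmatrix}\Delta y+\Pi_\varepsilon(-p/N)+f-\phi(y)\\ \Delta p+y-\bar y-\phi'(y)p\end{pmatrix}.$$
By (1) and (4),
$$F(y_0,p_0,\varepsilon)=(\delta_\varepsilon,0),\qquad\text{where }\ \delta_\varepsilon:=\Pi_\varepsilon(q_0)-\Pi_0(q_0)=T_\varepsilon(u_0)-u_0. \tag{5}$$
Lemma 3 shows that $\delta_\varepsilon\to0$ uniformly as $\varepsilon\downarrow0$.

Write $S:=S_{u_0}$ and $\kappa:=\kappa_{u_0}$, and set
$$\chi:=\mathbf 1_{\{q_0>0\}}=\mathbf 1_{\{u_0>0\}},\qquad Kv:=-N^{-1}S(\kappa Sv).$$
The operator $K$ is bounded and symmetric on $L^2$. It is also the derivative at $u_0$ of the $C^1$ map $u\mapsto q_u$ from $L^s$ to $\mathcal Y^s$, so it is compact on $L^s$ by (E1). By Proposition 1, the Hessian of $J_0$ at $u_0$, extended to $L^2$, is
$$D^2J_0(u_0)(v,v)=\int_\Omega\big[Nv^2+\kappa(Sv)^2\big]\,dx=N\langle v-Kv,v\rangle. \tag{6}$$
The critical cone is
$$C(u_0):=\{v\in L^2:\ v\ge0\text{ a.e. on }\{u_0=0\},\ \ \langle p_0+Nu_0,v\rangle\le0\}.$$
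We use the two hypotheses of [4], and only at the point $u_0$.

**(H1)** The set $\{x\in\Omega: p_0(x)=0\}$ has measure zero.

**(H2)** There is $\alpha>0$ such that $D^2J_0(u_0)(v,v)\ge\alpha\|v\|_2^2$ for all $v\in C(u_0)$.

By (4), $p_0+Nu_0=\max\{p_0,0\}$. Under (H1), this function is positive a.e. on $\{u_0=0\}$ and zero elsewhere, so that
$$C(u_0)=\{v\in L^2:\ v=\chi v\}. \tag{7}$$

We first linearize $T_\varepsilon$. Put
$$R_\varepsilon(u,u'):=T_\varepsilon(u)-T_\varepsilon(u')-\chi K(u-u').$$

**Lemma 5.** *Assume* (H1). *As $\varepsilon\to0$ and $q,q'\to q_0$ in $L^\infty$,*
$$\|\Pi_\varepsilon(q)-\Pi_\varepsilon(q')-\chi(q-q')\|_s=o(\|q-q'\|_\infty). \tag{8}$$
*As $\varepsilon\to0$ and $u,u'\to u_0$ in $L^s$,*
$$\|R_\varepsilon(u,u')\|_s=o(\|u-u'\|_s). \tag{9}$$
*The value $\varepsilon=0$ is allowed in both statements.*

*Proof.* We have $\Pi_\varepsilon(q)-\Pi_\varepsilon(q')=\theta\,(q-q')$, where
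$$\theta:=\int_0^1\pi'_\varepsilon\big(q'+t(q-q')\big)\,dt\in[0,1].$$
Along any sequence $(\varepsilon,q,q')\to(0,q_0,q_0)$, Lemma 3 and (H1) give $\theta\to\chi$ a.e. By dominated convergence, $\|\theta-\chi\|_s\to0$, which proves (8). Since $u\mapsto q_u$ is $C^1$ with values in $L^\infty$, we have $q_u-q_{u'}=K(u-u')+o(\|u-u'\|_s)$ in $L^\infty$. Inserting this in (8) gives (9). □

The next estimate is designed for the conclusion of Proposition 4(i).

**Lemma 6.** *Assume* (H1) *and* (H2). *There is $c>0$ such that, for all $v,\rho\in L^s$,*
$$v\ \text{ lies between }\ 0\ \text{ and }\ \chi Kv+\rho\quad\Longrightarrow\quad\|v\|_s\le c\|\rho\|_s. \tag{10}$$
*Moreover, $A:=I-\chi K$ is an isomorphism of $L^s$.*

*Proof.* If (10) fails for every $c$, then by homogeneity there are pairs $(v_k,\rho_k)$ satisfying its premise with $\|v_k\|_s=1$ and $\|\rho_k\|_s\to0$. Along a subsequence, $v_k\rightharpoonup v$ and $Kv_k\to Kv$ in $L^s$. The premise gives, a.e. in $\Omega$,
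$$|v_k|\le\chi|Kv_k|+|\rho_k|,\qquad v_k^2\le v_k(\chi Kv_k+\rho_k).$$
The first inequality shows that $(1-\chi)v_k\to0$, so $v\in C(u_0)$ by (7). Integrating the second one, we obtain
$$\|v\|_2^2\le\liminf_k\|v_k\|_2^2\le\langle v,\chi Kv\rangle=\langle v,Kv\rangle .$$
By (6) and (H2), $v=0$. But then $1=\|v_k\|_s\le\|Kv_k\|_s+\|\rho_k\|_s\to0$, a contradiction.

Taking $\rho=Av$ in (10) shows that $A$ is injective. Since $\chi K$ is compact, $A$ is an isomorphism by the Fredholm alternative. □

It remains to identify the term that will appear in the expansion. For $\delta\in L^s$, consider the tangent problem
$$\text{Min }\ \tfrac12\int_\Omega\big[Nv^2+\kappa z^2\big]\,dx\quad\text{subject to }\ z=S(v+\delta),\ \ v\in C(u_0). \tag{$\mathcal{QP}_\delta$}$$
Its state is $z$ and its adjoint state is $S(\kappa z)$. This is the problem $(\mathcal{QP}_{\delta,0})$ of [4].

**Lemma 7.** *Assume* (H1) *and* (H2). *The derivative $L:=D_{(y,p)}F(y_0,p_0,0)$ exists and is an isomorphism. For $\delta\in L^s$ and $w:=A^{-1}\delta$,*
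$$-L^{-1}(\delta,0)=\big(Sw,\ S(\kappa Sw)\big). \tag{11}$$
*Problem $(\mathcal{QP}_\delta)$ has a unique solution, whose state and adjoint state are the two components of* (11).

*Proof.* By (E1) and (8) with $\varepsilon=0$, the derivative exists and
$$L(z,\eta)=\big(-S^{-1}z-\chi\eta/N,\ \ \kappa z-S^{-1}\eta\big).$$
Writing $z=Sw$, the equation $L(z,\eta)=-(\rho_1,\rho_2)$ becomes
$$\eta=S(\kappa Sw+\rho_2),\qquad Aw=\rho_1-N^{-1}\chi S\rho_2 .$$
By Lemma 6, $L$ is an isomorphism and (11) holds.

The cost in $(\mathcal{QP}_\delta)$ has gradient $N(v-K(v+\delta))$, and by (H2) it is strongly convex on the subspace (7). Its unique minimizer is therefore characterized by $v=\chi K(v+\delta)$. This equation is satisfied by $v=A^{-1}\delta-\delta$, whose state is $SA^{-1}\delta$. □

We now prove Theorem 20 of [4].

**Theorem 8.** *In the setting of Section 2, let $u_0$ be a local solution of $(\mathcal{CP}_0)$ satisfying* (H1) *and* (H2). *There exist $\bar b,\bar\varepsilon>0$ such that $(\mathcal{CP}^{\bar b}_\varepsilon)$ has a unique solution $u_\varepsilon$ for every $\varepsilon\in[0,\bar\varepsilon]$. Its state $y_\varepsilon$ and adjoint state $p_\varepsilon$ satisfy*
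$$\begin{pmatrix}y_\varepsilon\\p_\varepsilon\end{pmatrix}=\begin{pmatrix}y_0\\p_0\end{pmatrix}-D_{(y,p)}F(y_0,p_0,0)^{-1}F(y_0,p_0,\varepsilon)+r(\varepsilon), \tag{12}$$
*where $\|r(\varepsilon)\|_{\mathcal Y^s\times\mathcal Y^s}=o(\|F(y_0,p_0,\varepsilon)\|_s)$ as $\varepsilon\downarrow0$. The principal term $-D_{(y,p)}F(y_0,p_0,0)^{-1}F(y_0,p_0,\varepsilon)$ consists of the state and adjoint state of the unique solution of $(\mathcal{QP}_{\delta_\varepsilon})$.*

*Proof.* Let $c$ be the constant in (10). By (9), there is $\bar b>0$ such that
$$c\,\|R_\varepsilon(u,u')\|_s\le\tfrac12\|u-u'\|_s\qquad\text{whenever }\ \varepsilon,\ \|u-u_0\|_s,\ \|u'-u_0\|_s\le\bar b. \tag{13}$$
Choose $\bar\varepsilon\in(0,\bar b]$ such that $2c\|\delta_\varepsilon\|_s<\bar b$ for all $\varepsilon\in[0,\bar\varepsilon]$. For such $\varepsilon$, let $u$ be any solution of $(\mathcal{CP}^{\bar b}_\varepsilon)$; one exists by Lemma 2.

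*Error estimate.* By Proposition 4(i) and (5), the function $u-u_0$ lies between $0$ and
$$T_\varepsilon(u)-u_0=\chi K(u-u_0)+\delta_\varepsilon+R_\varepsilon(u,u_0). \tag{14}$$
Then (10) and (13) give $\|u-u_0\|_s\le c\|\delta_\varepsilon\|_s+\frac12\|u-u_0\|_s$. Hence
$$\|u-u_0\|_s\le2c\|\delta_\varepsilon\|_s<\bar b, \tag{15}$$
and Proposition 4(ii) yields $u=T_\varepsilon(u)$.

*Uniqueness.* Any other solution $u'$ is also a fixed point of $T_\varepsilon$, so $u-u'=\chi K(u-u')+R_\varepsilon(u,u')$. By (10) and (13), $\|u-u'\|_s\le\frac12\|u-u'\|_s$. Thus $u'=u=:u_\varepsilon$.

*Expansion.* Since $u_\varepsilon=T_\varepsilon(u_\varepsilon)$, equation (14) reads $A(u_\varepsilon-u_0)=\delta_\varepsilon+R_\varepsilon(u_\varepsilon,u_0)$. By (15) and (9), the last term is $o(\|\delta_\varepsilon\|_s)$. Therefore
$$u_\varepsilon=u_0+w_\varepsilon+o(\|\delta_\varepsilon\|_s)\quad\text{in }L^s,\qquad\text{where } w_\varepsilon:=A^{-1}\delta_\varepsilon .$$
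Proposition 1 now gives
$$(y_\varepsilon,p_\varepsilon)=(y_0,p_0)+\big(Sw_\varepsilon,\ S(\kappa Sw_\varepsilon)\big)+o(\|\delta_\varepsilon\|_s)\quad\text{in }\mathcal Y^s\times\mathcal Y^s .$$
By (5) and Lemma 7, this is (12), with the stated principal term. □

**Remark.** Theorem 8 corrects two slips in the printed statement of [4].

- Formula (58) there has a plus sign in front of the principal term. Formula (42), from which it is derived, has the minus sign of (12), and the characterization by the tangent problem also requires the minus sign.
- The map $\pi_\varepsilon$ is defined there without the factor $N$ of (3). The optimality condition $Nu_\varepsilon+p_\varepsilon+\varepsilon\ell'(u_\varepsilon)=0$, which is (38) there, requires this factor. The two definitions agree when $N=1$.

**Remark.** The growth condition on $\ell'$ at infinity in [4, (17)(iii)] was not used. Our convention for $\ell(0)$ is not a restriction either. Any other convex extension, including $\ell(0)=+\infty$, can only increase $J_\varepsilon$, and it leaves $J_\varepsilon(u_\varepsilon)$ unchanged because $u_\varepsilon=T_\varepsilon(u_\varepsilon)>0$ for $\varepsilon>0$. So $u_\varepsilon$ remains the unique solution.

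The error bounds of [4, Corollary 21] follow.

**Corollary 9** (Error bounds). *Under the assumptions of Theorem 8, as $\varepsilon\downarrow0$,*
$$\|u_\varepsilon-u_0\|_s+\|y_\varepsilon-y_0\|_{2,s}+\|p_\varepsilon-p_0\|_{2,s}+|J_0(u_\varepsilon)-J_0(u_0)|=O(\|\delta_\varepsilon\|_s),$$
$$\|u_\varepsilon-u_0\|_\infty=O(\|\delta_\varepsilon\|_\infty)=O(\pi_\varepsilon(0)).$$

*Proof.* The first estimate follows from (15) and Proposition 1. Since $\pi_\varepsilon$ is $1$-Lipschitz,
$$\|u_\varepsilon-u_0\|_\infty\le N^{-1}\|p_\varepsilon-p_0\|_\infty+\|\delta_\varepsilon\|_\infty=O(\|\delta_\varepsilon\|_\infty).$$
The function $\pi_\varepsilon-\pi_0$ is positive and nondecreasing on $(-\infty,0]$, and nonincreasing on $[0,\infty)$. For a fixed $M>\|q_0\|_\infty$, this gives
$$\|\delta_\varepsilon\|_\infty\le\max\{\pi_\varepsilon(0),\,|\pi_\varepsilon(M)-M|\}.$$
Finally, $\pi_\varepsilon(M)-M=-\varepsilon\ell'(\pi_\varepsilon(M))/N=O(\varepsilon)$, whereas $\pi_\varepsilon(0)/\varepsilon=-\ell'(\pi_\varepsilon(0))/N\to+\infty$. □

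## 4 Examples

Under the assumptions of Theorem 8, Corollary 9 gives
$$\|u_\varepsilon-u_0\|_\infty+\|y_\varepsilon-y_0\|_{2,s}+\|p_\varepsilon-p_0\|_{2,s}=O(\pi_\varepsilon(0)),$$
where $\pi_\varepsilon(0)$ is the root of $Nt+\varepsilon\ell'(t)=0$. The four barriers of [4, Section 4.1] satisfy (2), and we recover the following rates.

| Barrier | $\ell(t)$ | $\pi_\varepsilon(0)$ |
|---|---|---|
| Negative power | $t^{-\gamma}$, $\gamma>0$ | $(\gamma\varepsilon/N)^{1/(2+\gamma)}$ |
| Power | $-t^{\gamma}$, $0<\gamma<1$ | $(\gamma\varepsilon/N)^{1/(2-\gamma)}$ |
| Entropy | $t\log t$ | $O(\varepsilon\lvert\log\varepsilon\rvert)$ |
| Logarithmic | $-\log t$ | $(\varepsilon/N)^{1/2}$ |

For the entropy, the root satisfies $t\ge\varepsilon$ when $\varepsilon$ is small, and hence $Nt=-\varepsilon(1+\log t)\le\varepsilon|\log\varepsilon|$.
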